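# Power Surrogates for Poisson-Sampled Kalman Filtering: Moment and Tail Bounds for the Realized Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error covariance that a continuous-discrete Kalman filter attains in a single run, when measurements arrive as independent Poisson processes with bounded deterministic rates. Its mean is known to lie between an information-form and a covariance-form surrogate. We show that these are the members $p=-1$ and $p=1$ of one family of matrix differential equations. For every real $p$ with $|p|\ge1$, member $p$ bounds the $p$-th moment of the estimation cost and the weighted $p$-th trace moments of the covariance, with constant one. No stability, observability or signal-to-noise assumption is needed. This yields two-sided high-probability bounds on the cost and, in the Loewner order, on the whole covariance trajectory. If each measurement has signal-to-noise ratio at most $\kappa$ along the information-form surrogate, then the $n\times n$ covariance at any given time lies within factors $(1-\varepsilon)^{\pm1}$ of that surrogate, except with probability at most $3n e^{-\varepsilon^2/(2\kappa)}$, whatever the horizon. The moment bound fails for $0<|p|<1$. For $|p|\ge1$, the measurement term of the family is pointwise optimal among continuous coordinate-independent choices.

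## I. Introduction

When sensors report at random times, the error covariance of a Kalman filter is itself random. Schedules are therefore commonly designed with a deterministic equation that bounds the mean covariance, as in the work on packet losses [3] and stochastic sensor selection [4]. For the continuous-discrete Kalman filter (CD-KF) with Poisson arrivals, Al Ahdab, Leth and Tan [2] gave a covariance-form surrogate that bounds the mean from above. Choe and Han [1] added an information-form surrogate and proved that the pair brackets the mean.

The two surrogates come from averaging the same process in two coordinate systems, the covariance and its inverse. This raises a question: *do they belong to one family, and what do the other members bound?* The question matters in practice because a schedule is executed along one realization of the arrivals. Indeed, [2] replaces the Poisson times by deterministic ones because a realization may be far from the average.

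Existing results beyond the mean are of three kinds. For discrete-time packet losses, there are asymptotic results on the stationary law, its moderate deviations and its tail exponent [5]–[7], and bounds on the distribution obtained from patterns of losses [8], [9]. Censi [10] noted that the critical loss rate depends on the coordinates in which one averages. Second, Calle and Bopardikar [11], [12] give high-probability Loewner bounds, which are the closest to ours in form. They draw a large set of sensors once and show that its total information matrix concentrates. That argument does not directly cover measurements that arrive one at a time with process noise in between. Third, there is concentration for products of random matrices [13], where the bounds involve a variance accumulated over all factors.

In this paper, we answer the question with a family of *power surrogates* $P_p$. First, we prove that $P_p$ bounds moments of order $p$ for all real $|p|\ge1$ (Theorem 1). The cases $p=\pm1$ recover the comparison theorem of [1]. Second, we derive brackets for the realized cost and trajectory (Corollary 1 and Theorem 2). Under a signal-to-noise bound, these give an analogue of the matrix Chernoff inequality [14] for the Riccati flow, with no dependence on the horizon (Theorem 3). Third, we show that neither the range of $p$ nor the measurement term can be improved, in the sense of Theorem 4. Theorem 5 is a discrete-time version that covers independent packet losses and sensor draws.

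Several ingredients are known. Majorizing the filter by one with precomputed gains is standard [3]. Removing one random matrix at a time with a trace inequality follows Ahlswede and Winter [15] and Oliveira [16]; we use the Araki–Lieb–Thirring inequality where they use Golden–Thompson. Measuring each increment relative to the bound being sought resembles Latała's estimate for scalar sums [17]. The averaging operation is the matrix power mean of Lim and Pálfia [18], who introduced it for $|p|\le1$.

Section II fixes the model, and Section III defines the surrogates. Section IV contains the results. Section V works out three examples, and Section VI concludes.

## II. Problem Setup

### A. Background: The CD-KF and Its Two Surrogates

We use the model of [1]. The state $x(t)\in\mathbb R^n$ has drift $Ax$ and white process noise of intensity $Q\succeq0$. Sensor $j\in\{1,\dots,M\}$ measures $H_jx$, with independent Gaussian noise of covariance $R_j\succ0$, at the points of a Poisson process $N_j$. The processes $N_j$ are independent, and their rates $\lambda_j(t)\ge0$ are deterministic, measurable and bounded on $[0,T]$. Put
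$$
N=\sum_jN_j,\qquad S_j=H_j^\top R_j^{-1}H_j,\qquad u_j(X)=(X^{-1}+S_j)^{-1}.
$$

The error covariance starts at a deterministic $P_0\succ0$. Between arrivals, and at an arrival from sensor $j$, it obeys respectively
$$
\dot P=AP+PA^\top+Q,\qquad P\mapsto u_j(P).
$$
Its inverse $Y=P^{-1}$ obeys
$$
\dot Y=\psi(Y)\triangleq-YA-A^\top Y-YQY,\qquad Y\mapsto Y+S_j .
$$
The two known surrogates start at $P_0$ and solve
$$
\begin{aligned}
\dot P_{\rm cov}&=AP_{\rm cov}+P_{\rm cov}A^\top+Q-\sum_j\lambda_j\big(P_{\rm cov}-u_j(P_{\rm cov})\big),\\
\dot P_{\rm info}&=AP_{\rm info}+P_{\rm info}A^\top+Q-\sum_j\lambda_jP_{\rm info}S_jP_{\rm info}.
\end{aligned}
$$
The bracket of [1] is $P_{\rm info}(t)\preceq\mathbb EP(t)\preceq P_{\rm cov}(t)$.

### B. Realized Performance

The cost of a covariance trajectory is
$$
J(P)=\int_0^T\operatorname{tr}\big(W(t)P(t)\big)\,dt+\operatorname{tr}\big(W_TP(T)\big),
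$$
where $W(t)\succeq0$ is bounded and measurable and $W_T\succeq0$. We assume that $J$ is not identically zero, so it is positive on positive definite trajectories. Our goal is to bound the laws of $J(P)$ and $P(t)$ for a fixed schedule.

Throughout, powers bind before traces and expectations. For $W,X\succ0$, we write $\operatorname{tr}(WX)^p$ for $\operatorname{tr}(W^{1/2}XW^{1/2})^p$. We use repeatedly that $0\preceq Z\preceq Z'$ implies $\operatorname{tr}Z^q\le\operatorname{tr}Z'^q$ for $q>0$.

A linear map $\mathcal L:\mathbb S^n\to\mathbb S^d$ is *completely positive* if it is a finite sum $\mathcal L(X)=\sum_iL_iXL_i^\top$. These maps form a closed convex cone and are stable under composition. An example with $d=1$ is $X\mapsto\operatorname{tr}(WX)$ for $W\succeq0$.

## III. Power Surrogates

For $X,X'\succ0$ and real $p$, let
$$
X\#_pX'=X^{1/2}\big(X^{-1/2}X'X^{-1/2}\big)^pX^{1/2}.
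$$
This operation commutes with invertible congruences. For $p\neq0$, define
$$
\begin{aligned}
G_p(X,S)&=\tfrac1p\big[X-X\#_p(X^{-1}+S)^{-1}\big]\\
&=\tfrac1pX^{1/2}\big[I-(I+X^{1/2}SX^{1/2})^{-p}\big]X^{1/2}.
\end{aligned}
$$
The *power surrogate of order $p$* is the solution of
$$
\dot P_p=AP_p+P_pA^\top+Q-\sum_j\lambda_j(t)\,G_p(P_p,S_j),\qquad P_p(0)=P_0. \tag{1}
$$
Since $G_1(X,S_j)=X-u_j(X)$ and $G_{-1}(X,S)=XSX$, we have
$$
P_1=P_{\rm cov},\qquad P_{-1}=P_{\rm info}.
$$

The information form shows what the order does. Put $\tilde H_j=R_j^{-1/2}H_j$ and
$$
\rho_p(s)=\frac{1-(1+s)^{-p}}{ps}=\int_0^1(1+vs)^{-p-1}\,dv,\qquad \rho_p(0)=1.
$$
Then $G_p(X,S_j)=X\tilde H_j^\top\rho_p(\tilde H_jX\tilde H_j^\top)\tilde H_jX$. Hence $Y_p=P_p^{-1}$ satisfies
$$
\dot Y_p=\psi(Y_p)+U_p,\qquad U_p=\sum_j\lambda_j\,\tilde H_j^\top\rho_p\big(\tilde H_jP_p\tilde H_j^\top\big)\tilde H_j. \tag{2}
$$
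For a scalar sensor, the increment $S_j$ is simply multiplied by $\rho_p$ of its current signal-to-noise ratio. For $p\ge1$ this factor is decreasing and at most one. For $p\le-1$ it is nondecreasing and at least one.

Equation (1) has a unique positive definite solution on $[0,T]$. Its right side is smooth in $P_p\succ0$. Since $G_p\succeq0$, a local solution is bounded above by the covariance with no measurements. Then $U_p$ is bounded, and (2) bounds $Y_p$ above by the solution of a linear equation. The solution therefore stays in a compact subset of the positive definite cone.

## IV. Theoretical Analysis

### A. Comparison for Affine Jump Dynamics

The comparisons in [1] rest on Jensen's inequality in the Loewner order. That route is unavailable for high moments, since $X\mapsto X^q$ is neither operator monotone nor operator convex for $q>2$. We use instead the Araki–Lieb–Thirring inequality [19]: for $K,\Delta\succeq0$ and real $q\ge1$,
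$$
\operatorname{tr}(K^{1/2}\Delta K^{1/2})^q\le\operatorname{tr}(K^q\Delta^q).
$$
Take $K=V^\top V$, where $V$ may be rectangular. The matrices $K^{1/2}\Delta K^{1/2}$ and $V\Delta V^\top$ have the same nonzero eigenvalues, and $K^q=V^\top(VV^\top)^{q-1}V$. Therefore
$$
\operatorname{tr}(V\Delta V^\top)^q\le\operatorname{tr}\big[(VV^\top)^{q-1}V\Delta^qV^\top\big], \tag{3}
$$
where a zeroth power is the identity.

**Lemma 1 (One-Jump Inequality).** *Let $q\ge1$, let $\mathcal L$ be completely positive, and let $C\succeq0$ and $X,X'\succ0$. With $Z=\mathcal L(X)+C$,*
$$
\operatorname{tr}\big(\mathcal L(X')+C\big)^q-\operatorname{tr}Z^q\le\operatorname{tr}\big[Z^{q-1}\mathcal L(X\#_qX'-X)\big].
$$

*Proof.* Write $\mathcal L(X)=\sum_{i=1}^mL_iXL_i^\top$ and $\Gamma=X^{-1/2}X'X^{-1/2}$. Set
$$
V=\big[L_1X^{1/2},\dots,L_mX^{1/2},C^{1/2}\big],\qquad \Delta=\operatorname{diag}(\Gamma,\dots,\Gamma,I).
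$$
Then $VV^\top=Z$, $V\Delta V^\top=\mathcal L(X')+C$ and $V\Delta^qV^\top=\mathcal L(X\#_qX')+C$. Apply (3). ∎

The matrix $X\#_qX'-X$ does not depend on $\mathcal L$ or $C$. One deterministic drift can therefore compensate a jump, even when $\mathcal L$ and $C$ describe the effect of random later arrivals. The next lemma makes this precise.

Let $B,D,F_j,D_j$ be deterministic continuous $n\times n$ matrix functions on $[0,T]$, with $D,D_j\succeq0$ and $F_j$ invertible. Let the random process $\Xi$ obey
$$
\dot\Xi=B\Xi+\Xi B^\top+D,\qquad \Xi\mapsto F_j\Xi F_j^\top+D_j \tag{4}
$$
between arrivals and at arrivals of $N_j$, respectively. Suppose that $X(t)\succ0$ is deterministic, that $X(0)=\Xi(0)$, and that
$$
\dot X=BX+XB^\top+D+\frac1q\sum_j\lambda_j\big(X\#_qX_j^+-X\big),\qquad X_j^+=F_jXF_j^\top+D_j. \tag{5}
$$

**Lemma 2 (Affine Comparison).** *Let $q\ge1$ and let*
$$
\mathcal M(\Xi)=\int_0^T\mathcal M_t(\Xi(t))\,dt+\mathcal N(\Xi(T)),
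$$
*where $\mathcal M_t,\mathcal N:\mathbb S^n\to\mathbb S^d$ are deterministic and completely positive, and $\mathcal M_t$ is bounded and measurable in $t$. Then*
$$
\mathbb E\operatorname{tr}\mathcal M(\Xi)^q\le\operatorname{tr}\mathcal M(X)^q .
$$

The proof is in the Appendix. To apply the lemma, we linearize the filter along the surrogate.

**Lemma 3 (Affine Majorants).** *Let $|p|\ge1$ and $q=|p|$.*

*(i) If $p\ge1$, there is a system (4) for which $X=P_p$ solves (5) and $P(t)\preceq\Xi(t)$ for all $t$.*

*(ii) If $p\le-1$, there is a system (4) for which $X=Y_p$ solves (5) and $Y(t)\preceq\Xi(t)$ for all $t$.*

*Proof.* (i) Let $K_j=XH_j^\top(H_jXH_j^\top+R_j)^{-1}$ and take
$$
B=A,\quad D=Q,\quad F_j=I-K_jH_j=u_j(X)X^{-1},\quad D_j=K_jR_jK_j^\top .
$$
Optimality of the Kalman gain gives
$$
u_j(P)\preceq F_jPF_j^\top+D_j\quad\text{for all }P\succ0,\qquad\text{with equality at }P=X. \tag{6}
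$$
Thus $X_j^+=u_j(X)$, and (5) is (1). The order $P\preceq\Xi$ is preserved by the common flow and, by (6), at each arrival.

(ii) Take $B=-A^\top-XQ$, $D=XQX$, $F_j=I$ and $D_j=S_j$. For every symmetric $Y$,
$$
BY+YB^\top+D=\psi(Y)+(Y-X)Q(Y-X).
$$
The definition of $G_p$ also gives $XG_p(X^{-1},S_j)X=\frac1q\big(X\#_q(X+S_j)-X\big)$. Hence (5) is (2). The difference $E=\Xi-Y$ has no jumps, vanishes at time zero, and satisfies
$$
\dot E=BE+EB^\top+(Y-X)Q(Y-X).
$$
Variation of constants gives $E\succeq0$. ∎

### B. Moment Bounds and High-Probability Brackets

**Theorem 1 (Moment Comparison).** *In the setting of Section II, let $p$ be real with $|p|\ge1$. For every $t\in[0,T]$ and every deterministic $W\succ0$,*
$$
\mathbb E\operatorname{tr}\big(WP(t)\big)^p\le\operatorname{tr}\big(WP_p(t)\big)^p. \tag{7}
$$
*Moreover,*
$$
\mathbb E\,J(P)^p\le J(P_p)^p. \tag{8}
$$

*Proof.* *(i) The case $p\ge1$.* Combine Lemma 3(i) with Lemma 2. For (7), use the horizon $t$ and $\mathcal M(\Xi)=W^{1/2}\Xi(t)W^{1/2}$. For (8), use $\mathcal M=J$.

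*(ii) The case $p=-q\le-1$.* Combine Lemma 3(ii) with Lemma 2. Since $\operatorname{tr}(WP)^p=\operatorname{tr}(W^{-1}Y)^q$, the choice $\mathcal M(\Xi)=W^{-1/2}\Xi(t)W^{-1/2}$ gives (7).

For (8), note that at each time and for every real $a$,
$$
0\preceq(aP-P_p)Y(aP-P_p)=a^2P-2aP_p+P_pYP_p .
$$
Applying $J$ and taking the discriminant in $a$ gives $J(P_p)^2\le J(P)\,J(P_pYP_p)$. Let $\mathcal M(\Xi)=J(P_p\Xi P_p)/J(P_p)^2$. Then
$$
J(P)^{-1}\le\mathcal M(Y)\le\mathcal M(\Xi),\qquad \mathcal M(Y_p)=J(P_p)^{-1},
$$
and Lemma 2 gives (8). ∎

For $p=1$ and $p=-1$, inequality (7) says that $\mathbb EP\preceq P_{\rm cov}$ and $\mathbb EY\preceq P_{\rm info}^{-1}$, which is Theorem 1 of [1]. Larger $|p|$ controls individual realizations.

**Corollary 1 (Realized Performance).** *For $q\ge1$, $c>0$ and $t\in[0,T]$,*
$$
\begin{aligned}
\mathbb P\{J(P)>cJ(P_q)\}&\le c^{-q},&\mathbb P\{J(P)<c^{-1}J(P_{-q})\}&\le c^{-q},\\
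\mathbb P\{P(t)\not\preceq cP_q(t)\}&\le nc^{-q},&\mathbb P\{P(t)\not\succeq c^{-1}P_{-q}(t)\}&\le nc^{-q}.
\end{aligned}
$$

*Proof.* Apply Markov's inequality to (8), and to (7) with $W=P_p(t)^{-1}$, for $p=\pm q$. ∎

For example, take $\delta\le1/e$ and $q=\log(1/\delta)$. Any schedule with $eJ(P_q)\le J_{\max}$ then satisfies the chance constraint $\mathbb P\{J(P)>J_{\max}\}\le\delta$. Checking this requires one $n\times n$ differential equation.

The Loewner bracket also holds at all times simultaneously, with a larger prefactor. Put $\tilde S_j=P_p^{1/2}S_jP_p^{1/2}$ and
$$
\omega_p=\operatorname{tr}(QP_p^{-1})+\sum_j\lambda_j\operatorname{tr}\big[\tilde S_j(I+\tilde S_j)^{-p-1}\big],\qquad d_p=n+\int_0^T\omega_p(t)\,dt .
$$

**Theorem 2 (Trajectory Bracket).** *In the setting of Section II, for $q\ge1$ and $c>0$,*
$$
\mathbb P\big\{c^{-1}P_{-q}(t)\preceq P(t)\preceq cP_q(t)\ \text{ for all }t\in[0,T]\big\}\ge1-(d_q+d_{-q})\,c^{-q}.
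$$

*Proof.* Fix $p=\pm q$ and take $X$ and $\Xi$ from Lemma 3. Put $\Theta=X^{-1/2}\Xi X^{-1/2}$ and $\Phi=\operatorname{tr}\Theta^q$. If the corresponding side of the bracket fails at time $t$, then $\Phi(t)>c^q$. It therefore suffices to prove
$$
\mathbb P\Big\{\sup_{t\le T}\Phi(t)>c^q\Big\}\le d_pc^{-q}. \tag{9}
$$

Define
$$
\tilde D=X^{-1/2}DX^{-1/2},\quad \tilde D_j=X^{-1/2}D_jX^{-1/2},\quad \tilde F_j=X^{-1/2}F_jX^{1/2},
$$
and $\Gamma_j=X^{-1/2}X_j^+X^{-1/2}=\tilde F_j\tilde F_j^\top+\tilde D_j$. For $p\ge1$ we have $\tilde F_j=\Gamma_j=(I+\tilde S_j)^{-1}$. For $p\le-1$ we have $\tilde F_j=I$ and $\Gamma_j=I+\tilde S_j$. In both cases,
$$
\tilde F_j^\top\Gamma_j^{q-1}\tilde F_j\preceq\Gamma_j^q,\qquad
\Gamma_j^{q-1}\tilde D_j=\tilde S_j(I+\tilde S_j)^{-p-1},\qquad
\operatorname{tr}\tilde D=\operatorname{tr}(QP_p^{-1}). \tag{10}
$$

Between arrivals,
$$
\dot\Phi=q\operatorname{tr}\big[\Theta^{q-1}X^{-1/2}\dot\Xi X^{-1/2}\big]-q\operatorname{tr}\big[\Theta^qX^{-1/2}\dot XX^{-1/2}\big].
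$$
On substituting (4) and (5), the terms containing $B$ cancel. Since $q(z^{q-1}-z^q)\le1$ for $z>0$,
$$
\begin{aligned}
\dot\Phi&=q\operatorname{tr}\big[(\Theta^{q-1}-\Theta^q)\tilde D\big]-\sum_j\lambda_j\big(\operatorname{tr}[\Theta^q\Gamma_j^q]-\Phi\big)\\
&\le\operatorname{tr}\tilde D-\sum_j\lambda_j\big(\operatorname{tr}[\Theta^q\Gamma_j^q]-\Phi\big).
\end{aligned}
$$

For an arrival from sensor $j$, use (3) with $V=[\tilde F_j,\tilde D_j^{1/2}]$ and $\Delta=\operatorname{diag}(\Theta,I)$, followed by (10). The new value of $\Phi$ is
$$
\begin{aligned}
\operatorname{tr}(\tilde F_j\Theta\tilde F_j^\top+\tilde D_j)^q
&\le\operatorname{tr}\big[\Gamma_j^{q-1}(\tilde F_j\Theta^q\tilde F_j^\top+\tilde D_j)\big]\\
&\le\operatorname{tr}[\Theta^q\Gamma_j^q]+\operatorname{tr}[\Gamma_j^{q-1}\tilde D_j].
\end{aligned}
$$
The drift of $\Phi$ plus its rate-weighted jumps is thus at most $\omega_p$. All terms are integrable, being bounded by $c_0^{1+N(T)}$ for a deterministic $c_0$. Hence $\Phi(t)+\int_t^T\omega_p(s)\,ds$ is a nonnegative supermartingale with initial value $d_p$. The maximal inequality for such processes gives (9). ∎

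### C. A Chernoff Bound Around the Information-Form Surrogate

The next result needs only $P_{\rm info}$, which the scheduling method of [1] already computes.

**Theorem 3 (Horizon-Free Concentration).** *In the setting of Section II, let $\kappa>0$ satisfy $H_jP_{\rm info}(t)H_j^\top\preceq\kappa R_j$ for all $j$ and all $t\in[0,T]$. For $0<\varepsilon<1$ and each $t\in[0,T]$,*
$$
\mathbb P\Big\{(1-\varepsilon)P_{\rm info}(t)\preceq P(t)\preceq\frac{P_{\rm info}(t)}{1-\varepsilon}\Big\}\ge1-3n\,e^{-\varepsilon^2/(2\kappa)}.
$$
*Moreover,*
$$
\mathbb P\Big\{(1-\varepsilon)J(P_{\rm info})\le J(P)\le\frac{J(P_{\rm info})}{1-\varepsilon}\Big\}\ge1-3e^{-\varepsilon^2/(2\kappa)}.
$$

*Proof.* If $\varepsilon<\kappa$, both right sides are negative. Otherwise put $q=\varepsilon/\kappa\ge1$.

*(i) A Riccati comparison.* Let $Y'$ and $Y''$ start at $P_0^{-1}$ and solve $\dot Y'=\psi(Y')+U'$ and $\dot Y''=\psi(Y'')+U''$. Suppose that $U'\succeq\theta U''$ on $[0,t]$, where $0<\theta\le1$. Then $E=Y'-\theta Y''$ satisfies
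$$
\dot E=BE+EB^\top+(\theta-\theta^2)Y''QY''+U'-\theta U'',
$$
with $B=-A^\top-\frac12(Y'+\theta Y'')Q$ and $E(0)=(1-\theta)P_0^{-1}$. Thus $Y'\succeq\theta Y''$ on $[0,t]$, with strict inequality if $\theta<1$.

*(ii) Comparison of the surrogates.* Put
$$
a=\frac{(1-\varepsilon)^{-1/q}-1}{\kappa}>1,\qquad b=\rho_{-q}(\kappa)=\frac{(1+\kappa)^q-1}{\varepsilon}\ge1.
$$
Direct substitution gives $\rho_q(a\kappa)=1/a$. On any interval $[0,t]$ where $P_q\preceq aP_{\rm info}$, equation (2) gives $U_q\succeq U_{-1}/a$. Step (i) then gives $P_q(t)\prec aP_{\rm info}(t)$. By continuity, $P_q\preceq aP_{\rm info}$ on all of $[0,T]$.

Next, $U_{-q}\succeq U_{-1}$, so $P_{-q}\preceq P_{\rm info}$ by step (i). This implies $U_{-q}\preceq bU_{-1}$. Using step (i) again gives $P_{-q}\succeq P_{\rm info}/b$.

*(iii) The probabilities.* By Corollary 1, the two failure probabilities in the theorem are at most $n\eta$ and $\eta$, where
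$$
\eta=\big((1-\varepsilon)a\big)^q+\big((1-\varepsilon)b\big)^q .
$$
Let $\ell=-\log(1-\varepsilon)\ge\varepsilon+\varepsilon^2/2$ and $h(x)=(e^x-1)/x$. For $x>0$, the function $e^{-x/2}h(x)=\sinh(x/2)/(x/2)$ is increasing and at most $e^{x^2/8}$. Therefore
$$
(1-\varepsilon)a=\frac{h(\ell/q)}{h(\ell)}\le e^{-\varepsilon(1-1/q)/2},\qquad
(1-\varepsilon)b\le e^{-\ell}h(\varepsilon)\le e^{-\varepsilon/2}.
$$
It follows that $\eta\le(e^{1/2}+1)e^{-q\varepsilon/2}\le3e^{-\varepsilon^2/(2\kappa)}$. ∎

The hypothesis includes $t=0$, so a diffuse prior makes Theorem 3 uninformative. Corollary 1 and Theorem 2 have no such hypothesis.

### D. Optimality of the Family

Call a function $G(X,S)\in\mathbb S^n$, defined for $X\succ0$ and $S\succeq0$, *coordinate-independent* if
$$
G(LXL^\top,L^{-\top}SL^{-1})=L\,G(X,S)\,L^\top
$$
for every invertible $L$. Each $G_p$ has this property.

**Theorem 4 (Sharpness).**

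*(i) For every $p$ with $0<|p|<1$, there is a scalar plant with $\mathbb EP(t)^p>P_p(t)^p$ for all small $t>0$, and another with the reverse strict inequality.*

*(ii) Let $|p|\ge1$, and let $G$ be continuous and coordinate-independent. Consider the plants with $A=Q=0$ and one sensor of rate one. Suppose that, for every $P_0\succ0$ and $S\succeq0$, a solution of $\dot X=-G(X,S)$ with $X(0)=P_0$ can replace $P_p$ in (7) for small $t$. Then $G\preceq G_p$ everywhere if $p\ge1$, and $G\succeq G_p$ everywhere if $p\le-1$.*

Thus, within this class, no valid upper surrogate credits a measurement with more than $G_p$, and no valid lower surrogate credits it with less.

*Proof.* (i) Take $A=0$ and $P_0=S=\lambda=1$. Define
$$
f(z)=pQz^{1-1/p}+(z^{-1/p}+1)^{-p}-z .
$$
Then $\frac{d}{dt}\mathbb EP^p=\mathbb Ef(P^p)$ and $\frac d{dt}P_p^p=f(P_p^p)$. Differentiating once more at zero gives
$$
\mathbb EP(t)^p-P_p(t)^p=\frac{t^2}2\Big[f(2^{-p})-f(1)-f'(1)(2^{-p}-1)\Big]+o(t^2).
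$$
The second derivative of $f$ is
$$
f''(z)=Q\Big(\frac1p-1\Big)z^{-1-1/p}-\Big(1+\frac1p\Big)z^{-2-1/p}(z^{-1/p}+1)^{-p-2}.
$$
For $0<|p|<1$, the coefficient of $Q$ has the sign of $p$, and the other term has the opposite sign. The bracket therefore takes opposite nonzero signs for $Q=0$ and for large $Q$.

(ii) By a change of coordinates, it suffices to treat $X=I$ and $S=\operatorname{diag}(s_i)$. Invariance under diagonal sign matrices forces $G(I,S)=\operatorname{diag}(\gamma_i)$. Take $P_0=I$ and $W=\operatorname{diag}(w_i)$, and differentiate (7) at $t=0$. This gives
$$
\sum_iw_i^p\big((1+s_i)^{-p}-1\big)\le-p\sum_iw_i^p\gamma_i .
$$
The positive weights $w_i^p$ are arbitrary, so $p\gamma_i\le1-(1+s_i)^{-p}$ for each $i$. Divide by $p$. ∎

### E. Discrete Time

Starting from a deterministic $P^{(0)}\succ0$, consider
$$
P^{(k)}=\mathcal R_k(P^{(k-1)}),\qquad \mathcal R_k(X)=\big((A_kXA_k^\top+Q_k)^{-1}+S^{(k)}\big)^{-1}.
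$$
Assume that the triples $(A_k,Q_k,S^{(k)})$ are independent and that each takes finitely many values. Assume also that $Q_k,S^{(k)}\succeq0$ and $A_kA_k^\top+Q_k\succ0$.

**Theorem 5 (Random Riccati Recursions).** *Under these assumptions, let $|p|\ge1$. There are deterministic matrices $X_k\succ0$ with $X_0=P^{(0)}$ and*
$$
X_k=\mathbb E\big[X_k\#_p\mathcal R_k(X_{k-1})\big]. \tag{11}
$$
*Every such sequence satisfies $\mathbb E\operatorname{tr}(WP^{(k)})^p\le\operatorname{tr}(WX_k)^p$ for all $k$ and all deterministic $W\succ0$.*

*Proof.* For $X\succ0$, put $\Gamma=X^{-1/2}\mathcal R_k(X_{k-1})X^{-1/2}$. The function $\mu^p-p\log\mu$ is positive and tends to infinity as $\mu\to0$ or $\mu\to\infty$. Hence $\mathbb E[\operatorname{tr}\Gamma^p-p\log\det\Gamma]$ attains its minimum over $X\succ0$. For symmetric $E$, its derivative at $s=0$ along $X^{1/2}e^{sE}X^{1/2}$ is $-p\operatorname{tr}[E(\mathbb E\Gamma^p-I)]$. At a minimizer, therefore, $\mathbb E\Gamma^p=I$, which is (11).

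Let $p\ge1$. We show by induction that
$$
\mathbb E\operatorname{tr}\big(\mathcal L(P^{(k)})+C\big)^p\le\operatorname{tr}\big(\mathcal L(X_k)+C\big)^p
$$
for all deterministic completely positive $\mathcal L$ and $C\succeq0$. Condition on the $k$-th triple. By (6), $\mathcal R_k$ is majorized by a completely positive map plus a positive semidefinite constant, with equality at $X_{k-1}$. Independence and the induction hypothesis thus bound the left side by
$$
\mathbb E\operatorname{tr}\big(\mathcal L(\mathcal R_k(X_{k-1}))+C\big)^p .
$$
Apply Lemma 1 with $X=X_k$ and $X'=\mathcal R_k(X_{k-1})$. Its right side has mean zero by (11), which completes the induction.

For $p\le-1$, apply the same argument to the inverses with exponent $q=-p$. Equation (11) is equivalent to $X_k^{-1}=\mathbb E[X_k^{-1}\#_q\mathcal R_k(X_{k-1})^{-1}]$. It remains to supply the affine majorant. With $X=X_{k-1}$ and $\Pi=(A_kXA_k^\top+Q_k)^{-1}$, we claim that
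$$
(A_kY^{-1}A_k^\top+Q_k)^{-1}\preceq\Pi\,(A_kXYXA_k^\top+Q_k)\,\Pi,
$$
with equality at $Y=X^{-1}$. Indeed, $V=[A_kY^{-1/2},Q_k^{1/2}]$ and $V'=\Pi[A_kXY^{1/2},Q_k^{1/2}]$ satisfy $V'V^\top=I$. Hence
$$
(VV^\top)^{-1}=V'V^\top(VV^\top)^{-1}VV'^\top\preceq V'V'^\top,
$$
which is the claim. Adding $S^{(k)}$ to both sides gives the majorant. ∎

The Loewner bounds of Corollary 1 follow as before. For a fixed plant whose measurement, of information $S$, arrives with probability $\gamma$, equation (11) has an explicit solution. With $Z=AX_{k-1}A^\top+Q$,
$$
X_k=Z^{1/2}\Big[(1-\gamma)I+\gamma\big(I+Z^{1/2}SZ^{1/2}\big)^{-p}\Big]^{1/p}Z^{1/2}.
$$
At $p=1$ this is the modified Riccati recursion of [3].

## V. Examples

The examples are analytic. Each has one sensor with constant rate $\lambda>0$.

*Critical rates for a full-state sensor.* Let $S\succ0$, let $q\ge1$, and suppose that the largest real part $\alpha$ of an eigenvalue of $A$ is positive. Since $X\#_q(X^{-1}+S)^{-1}\preceq(X^{-1}+S)^{-1}\preceq S^{-1}$,
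$$
\dot P_q\preceq\Big(A-\frac\lambda{2q}I\Big)P_q+P_q\Big(A-\frac\lambda{2q}I\Big)^{\!\top}+Q+\frac\lambda qS^{-1}. \tag{12}
$$
Thus $P_q$ is bounded on $[0,\infty)$ when $\lambda>2q\alpha$. The event of no arrivals gives $\mathbb E\operatorname{tr}P(t)^q\ge\lambda_{\min}(P_0)^qe^{(2q\alpha-\lambda)t}$, which diverges when $\lambda<2q\alpha$. For such sensors, the surrogate has the exact critical rate of every moment.

*Quantiles for a Brownian state.* Let $n=1$, $A=0$, $Q>0$, $H=1$ and $P_0\le R$. By (12), $P_q\le R+qQ/\lambda$. For $\delta\le1/e$, Corollary 1 gives
$$
P(t)\le e\Big(R+\frac Q\lambda\log\frac1\delta\Big)\quad\text{with probability at least }1-\delta.
$$
Now let $t\ge\lambda^{-1}\log(1/\delta)$. With probability $\delta$, there is no arrival in the last $\lambda^{-1}\log(1/\delta)$ time units, and then $P(t)>(Q/\lambda)\log(1/\delta)$. As $R\to0$, the bound is therefore within a factor $e$ of the true quantile. In contrast, $P_{\rm cov}(t)\ge(1-e^{-\lambda t})Q/\lambda$, so Markov's inequality applied to the mean bound certifies nothing below $(1-\delta)Q/(\lambda\delta)$.

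*The exponent in Theorem 3.* Let $n=1$, $A=\alpha>0$, $Q=0$, $S=1$, $P_0=\kappa$ and $\lambda=2\alpha/\kappa$. Then $P_{\rm info}\equiv\kappa$. As $t\to\infty$, $Y(t)$ converges in law to a shot-noise variable $Y_\infty$ with $m$-th cumulant
$$
\lambda\int_0^\infty e^{-2\alpha ms}\,ds=\frac1{m\kappa}.
$$
Hence $(\kappa Y_\infty-1)/\sqrt{\kappa/2}$ tends to a standard normal variable as $\kappa\to0$. The exponent $\varepsilon^2/(2\kappa)$ therefore cannot be replaced by $c\,\varepsilon^2/\kappa$ with $c>1$. We do not determine the best constant between $1/2$ and $1$.

## VI. Conclusion

The information-form and covariance-form surrogates are the innermost valid members of a family indexed by $|p|\ge1$. For open-loop Poisson schedules, member $p$ bounds moments of order $p$ using one matrix differential equation of the original size. The bracket for the mean thereby extends to the realized cost and covariance trajectory. For $p\neq-1$, the rates in (2) multiply state-dependent matrices, so the simple derivative structure exploited in [1] is lost. How efficiently the higher-order surrogates can be optimized remains to be studied.

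## Appendix

*Proof of Lemma 2.* For $s\in[0,T]$, let $\Xi^s$ equal $X$ on $[0,s]$ and follow (4) on $(s,T]$, starting from $X(s)$. Put $Z_s=\mathcal M(\Xi^s)$. Then $Z_0=\mathcal M(\Xi)$ and $Z_T=\mathcal M(X)$.

Let $\Psi(t,s)$ be the transition matrix of $\dot x=Bx$ with jumps $x\mapsto F_jx$ at the arrivals in $(s,t]$. Define the completely positive map
$$
\mathcal L_s(E)=\int_s^T\mathcal M_t\big(\Psi(t,s)E\Psi(t,s)^\top\big)\,dt+\mathcal N\big(\Psi(T,s)E\Psi(T,s)^\top\big).
$$
Consider a path that equals $X$ before $s$, takes the value $E$ at $s$, and then follows (4). By variation of constants, its image under $\mathcal M$ is $\mathcal L_s(E)+C_s$. Here $C_s\succeq0$ collects the contributions of $X$ before $s$ and of $D,D_j$ after $s$. In particular,
$$
Z_s=\mathcal L_s(X(s))+C_s .
$$
Both $\mathcal L_s$ and $C_s$ depend only on the arrivals in $(s,T]$. So does
$$
\xi_j(s)=\operatorname{tr}\Big[Z_s^{q-1}\,\mathcal L_s\big(X(s)\#_qX_j^+(s)-X(s)\big)\Big].
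$$

Between arrival times, (5) differs from the flow in (4) only by its last term. Variation of constants shows that $s\mapsto Z_s$ is absolutely continuous there, with
$$
\frac{dZ_s}{ds}=\frac1q\sum_j\lambda_j\,\mathcal L_s\big(X\#_qX_j^+-X\big),\qquad
\frac d{ds}\operatorname{tr}Z_s^q=\sum_j\lambda_j(s)\,\xi_j(s).
$$
If sensor $j$ has an arrival at $s$, that arrival acts on $\Xi^r$ for $r<s$ but not on $\Xi^s$. Thus $Z_{s-}=\mathcal L_s(X_j^+(s))+C_s$, and Lemma 1 gives
$$
\operatorname{tr}Z_{s-}^q-\operatorname{tr}Z_s^q\le\xi_j(s).
$$
Almost surely the arrivals are finite in number and occur at distinct times. Summing the continuous changes and the jumps yields
$$
\operatorname{tr}Z_0^q-\operatorname{tr}Z_T^q\le\sum_j\Big(\int_0^T\xi_j(s)\,dN_j(s)-\int_0^T\xi_j(s)\lambda_j(s)\,ds\Big). \tag{13}
$$

There is a deterministic $c_0$ with $|\xi_j(s)|\le c_0^{1+N(T)}$, and $N(T)$ has all exponential moments. Both integrals are therefore absolutely integrable. The Mecke formula [20, Theorem 4.1] states that
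$$
\mathbb E\int_0^T\xi_j(s)\,dN_j(s)=\int_0^T\mathbb E\,\xi_j^{+}(s)\,\lambda_j(s)\,ds,
$$
where $\xi_j^+(s)$ is $\xi_j(s)$ evaluated with an extra arrival of sensor $j$ at time $s$. Since $\xi_j(s)$ depends only on arrivals strictly after $s$, we have $\xi_j^+(s)=\xi_j(s)$. The right side of (13) thus has mean zero, which proves the lemma. ∎
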